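# On-line partitioning without a separation safeguard: ergodicity of the OPRA sampler on compact spaces

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* adaptive sampler; convergence rate; ergodicity; Markov chain Monte Carlo; regional adaptation

*MSC 2010:* Primary 65C40; secondary 60F05

*Abstract:* The OPRA sampler of Grenon-Godbout and Bédard learns a partition of the sample space from hyperplanes placed between regional means. Its ergodicity theorem concerns continuous positive densities on compact sets, and freezes the partition whenever two means come within a distance $\delta>0$. We prove convergence in total variation and a strong law for bounded functions, with or without this safeguard, for every bounded density with compact support and any number of regions. Points left unassigned by the hyperplanes are sent to the nearest mean. When the support is also convex and the safeguard is removed, the means separate by themselves, the total variation error is $O(1/t)$, and bounded functions satisfy a randomly normalized central limit theorem. One example shows that the order $1/t$ cannot be improved in general. Another shows that *Diminishing Adaptation*, which the original theorem asserts, can fail.

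*Résumé:* Nous démontrons l'ergodicité de l'algorithme OPRA pour toute densité bornée à support compact, avec ou sans distance minimale entre les moyennes régionales; les points non classés sont affectés à la moyenne la plus proche. Si le support est convexe et qu'aucune distance n'est imposée, nous obtenons la vitesse $1/t$, optimale en général, ainsi qu'un théorème central limite à normalisation aléatoire pour les fonctions bornées.

## 1. INTRODUCTION

The efficiency of a Markov chain Monte Carlo (MCMC) method depends on how well its proposal distribution fits the target $\pi$. Adaptive samplers learn this fit as they run. The Adaptive Metropolis (AM) algorithm of Haario et al. [2001], for instance, proposes Gaussian increments whose covariance is estimated from past states.

A single covariance matrix is inadequate when $\pi$ has modes of different shapes. The RAPT algorithm of Craiu et al. [2009] therefore learns one matrix in each of $K$ fixed regions, and the RAPTOR algorithm of Bai et al. [2011] also learns the regions, through a Gaussian mixture. Grenon-Godbout and Bédard [2021] proposed a cheaper alternative, OPRA, whose frontiers are hyperplanes orthogonal to the segments between regional means.

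Their Theorem 1 assumes that $\pi$ is continuous and strictly positive on a compact set. It also modifies the sampler, by freezing the partition whenever two means are less than $\delta>0$ apart. Without this safeguard, one observation can rotate the hyperplane between two close means by a large angle. The theorem asserts the *Simultaneous Uniform Ergodicity* and *Diminishing Adaptation* conditions of Roberts and Rosenthal [2007], and deduces ergodicity, with no rate.

In this paper, we remove the safeguard and quantify the convergence. We study a single chain, with covariances regularized as in AM. With three or more regions the original rule may leave some points unassigned, and we send these to the nearest mean.

- For every bounded density with compact support, every $K\ge2$ and every $\delta\ge0$, OPRA is ergodic and satisfies the strong law for bounded functions (Theorem 1).
- If the support is also convex and $\delta=0$, the distances between means and the frequencies of the regions are eventually bounded below by a deterministic positive constant. The total variation error is $O(1/t)$, and a central limit theorem with random normalization holds for bounded functions, whether or not the partition converges (Theorem 2).
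- The order $1/t$ is attained in a one-dimensional example. In a second example, Diminishing Adaptation fails under the hypotheses of the original theorem, so that even the case $\delta>0$ needs a new proof.

The main observation is that the product of two regional sample sizes and the distance between the corresponding means never decreases. The updates that rotate a hyperplane substantially are also those that enlarge this product.

## 2. MOVING FRONTIERS IN THE LITERATURE

Let $P_t$ be the kernel in use at time $t$. Diminishing Adaptation requires that
$$\sup_x\|P_t(x,\cdot)-P_{t-1}(x,\cdot)\|_{TV}\to0\quad\text{in probability.}\tag{1}$$
The waning adaptation condition of Laitinen and Vihola [2024] requires time averages of the same supremum to vanish. Both fail in Section 7.1, because a frontier that moves very little still transfers some points from one proposal to another. Andrieu and Moulines [2006] and Andrieu and Atchadé [2007] obtain limit theorems and quantitative bounds for kernels that depend regularly on a parameter. Chimisov et al. [2018] avoid such regularity by adapting increasingly rarely, which changes the sampler.

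Fort et al. [2016] are closest to us in technique. They study stochastic approximation with a discontinuous update, and measure the discontinuity after integration; we borrow this idea. Their kernels are however Hölder continuous in the parameter, in a weighted supremum norm over $x$. In their application to vector quantization, a repulsive penalty keeps the centres apart.

When hyperplanes pass through midpoints, OPRA updates its means by the on-line $K$-means rule of MacQueen [1967]. For independent data, Dasgupta et al. [2022] show that such centres remain distinct at finite times, and prove convergence to stationary points for modified step sizes under a nondegeneracy assumption. Their analysis rests on the $K$-means cost, which is not tailored to Mahalanobis hyperplanes. We use that cost only in the examples.

We also rely on several standard devices: the Poisson equation decomposition of Andrieu and Moulines [2006], the splitting of a minorized kernel (Nummelin [1978]), and a coupling of a lazy chain with its time shift (see Lindvall [1992] for couplings of this kind).

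## 3. FRAMEWORK

Throughout, $\pi$ denotes a bounded probability density on $\mathbb R^d$ and the corresponding measure. Its support $\mathcal S$ is compact with diameter $D$, and the density vanishes outside $\mathcal S$. We fix $K\ge2$, $\beta\in(0,1)$, $s_d>0$, $\epsilon>0$ and $\delta\ge0$. The constants $c,C>0$ may change from line to line and do not depend on $t$.

### 3.1. OPRA Algorithm

Region $i$ carries the number $n_i$ of points assigned to it so far, their mean $m_i$, and their covariance matrix $V_i$ (with divisor $n_i$). The index $0$ refers to all points pooled. Let $\varphi_i$ be the centred normal density with covariance $\Sigma_i=s_d(V_i+\epsilon I_d)$.

For $1\le i,j\le K$, let $N_{ij}$ count the candidates drawn with $\varphi_j$ from region $i$, and let $U_{ij}$ be the sum of the resulting squared jumps. Put $d_{ij}=U_{ij}/N_{ij}$ and $\lambda_{ij}=d_{ij}/\sum_ld_{il}$.

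For $i\ne j$, put $a_{ij}=m_i-m_j$, $u_{ij}=a_{ij}/|a_{ij}|$ and
$$h_{ij}(x)=u_{ij}^T(x-m_j)-k_{ij}|a_{ij}|,\qquad h^\circ_{ij}(x)=u_{ij}^T(x-m_j)-\tfrac12|a_{ij}|,$$
where
$$k_{ij}=\frac{|\Sigma_i^{-1/2}u_{ij}|}{|\Sigma_i^{-1/2}u_{ij}|+|\Sigma_j^{-1/2}u_{ij}|}.$$
The midpoint version, OPRA$_0$, uses $k_{ij}=1/2$. Both of our theorems cover both versions. Note that $h_{ji}=-h_{ij}$.

Region $i$ *beats* region $j$ at $x$ if $h_{ij}(x)>0$. The label $\iota(x)$ is the region that beats all others at $x$. If there is none, which cannot happen for $K=2$ or for OPRA$_0$, we use the $h^\circ_{ij}$ instead, and so select the nearest mean. Ties go to the smaller index.

Let $\theta$ collect all these statistics and hyperplanes. Given $X_{t-1}=x$ and $\theta_{t-1}$, iteration $t$ proceeds as follows.

1. With $i=\iota(x)$, choose $j\in\{1,\dots,K\}$ with probability $(1-\beta)\lambda_{ij}$, or $j=0$ with probability $\beta$. Draw $y$ from $\varphi_j(\cdot-x)$. Denote the resulting mixture density by $q(x,y)$.
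2. Set $X_t=y$ with probability $\alpha(x,y)=\min\{1,\pi(y)q(y,x)/(\pi(x)q(x,y))\}$, and $X_t=x$ otherwise.
3. If $j\ne0$, update $N_{ij}$ and $U_{ij}$. Add $X_t$ to region $I_t=\iota_{\theta_{t-1}}(X_t)$.
4. If all means are at least $\delta$ apart, recompute the functions $h_{ij}$ and $h_{ij}^\circ$. Otherwise keep them.

Time $0$ is the end of pre-adaptation, and we condition on the values at that time. We assume that $\pi(X_0)>0$, that each region holds a nonempty sample from $\mathcal S$, and that the means are distinct and at least $\delta$ apart. We also assume that $N_{ij}\ge1$, $0\le d_{ij}\le D^2$ and $\sum_jd_{ij}>0$. A pair with $U_{ij}(0)=0$ is never used, and we call the other pairs *live*. The history up to time $t$ is $\mathcal F_t$, the kernel of Steps 1–2 is $P_\theta$, and $P_t=P_{\theta_t}$.

### 3.2. Transition kernels

The eigenvalues of each $\Sigma_i$ lie in $[s_d\epsilon,s_d(D^2+\epsilon)]$. Hence $k_{ij}$ is Lipschitz in $(u_{ij},\Sigma_i,\Sigma_j)$ and lies in $[\kappa,1-\kappa]$ for some $\kappa\in(0,1/2]$. Moreover, $c\le\varphi_j(y-x)\le C$ on $\mathcal S^2$, so $\alpha(x,y)\ge c\pi(y)$. A candidate falls outside $\mathcal S$ with probability at least $c$.

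There is thus $\rho\in(0,1/2]$ such that, whichever component is chosen in Step 1, accepted moves have a density between $\rho\pi(y)$ and $C\mathbb 1_{\mathcal S}(y)$, and rejection has probability at least $\rho$. Neither $\kappa$ nor $\rho$ depends on the initial values. We write
$$P_\theta(x,\cdot)=\rho\,\pi+(1-\rho)R_\theta(x,\cdot),\tag{2}$$
where $R_\theta$ is a Markov kernel preserving $\pi$.

Let $\Delta(\theta,\theta')$ be the largest discrepancy between the corresponding $\Sigma_i$, $\lambda_{ij}$, $h_{ij}$ and $h_{ij}^\circ$, the last two in supremum norm on $\mathcal S$. This quantity is bounded. The *margin* of $x$ for region $i$ is
$$\mu_i(x;\theta)=\max\Big\{\min_{j\ne i}h_{ij}(x),\ \min\Big(\min_{j\ne i}h^\circ_{ij}(x),\ \min_{j\ne i}\max_{l\ne j}h_{lj}(x)\Big)\Big\}.$$
If $\mu_i(x;\theta)>0$, then either $i$ beats all others, or $m_i$ is nearest and every other region is beaten at least once. In both cases $\iota(x)=i$. Conversely, $\mu_{\iota(x)}(x;\theta)$ is at least the distance from $x$ to the union of the hyperplanes $\{h_{ij}=0\}$ and $\{h_{ij}^\circ=0\}$. Replacing $\theta$ by $\theta'$ changes margins on $\mathcal S$ by at most $\Delta(\theta,\theta')$.

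We write $\bar f=f-\pi(f)$.

**Lemma 1.** *Let $\eta\ge\Delta(\theta,\theta')$ and $e(x)=\eta+\mathbb 1\{\iota_\theta(x)\ne\iota_{\theta'}(x)\}$. Then $\|P_\theta(x,\cdot)-P_{\theta'}(x,\cdot)\|_{TV}\le Ce(x)$. If $|f|,|f'|\le1$ and $|f-f'|\le e$, then $|\pi(f)-\pi(f')|\le C\eta$ and*
$$|P_\theta^n\bar f-P_{\theta'}^n\bar f'|\le C(n+1)^2(1-\rho)^ne,\qquad n\ge0.$$

*Proof.* Points of $\mathcal S$ whose two labels differ lie within $\eta$ of a hyperplane of $\theta$. They occupy a volume of at most $C\eta$, so $\pi(e)\le C\eta$.

If neither $x$ nor $y$ changes label, then $q(x,y)$ and $q(y,x)$ change by a relative amount of at most $C\eta$. So does the density $\min\{q(x,y),\pi(y)q(y,x)/\pi(x)\}$ of accepted moves. Since this density is bounded, the first claim follows.

Write $R=R_\theta$ and $R'=R_{\theta'}$. The measure $R(x,\cdot)$ consists of an atom at $x$ and a bounded density on $\mathcal S$. Hence $Re\le e+C\eta$, and $R^ke\le(1+Ck)e$. Therefore
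$$|R^nf-R'^nf'|\le R^ne+\sum_{k<n}R^k\big|(R-R')R'^{\,n-1-k}f'\big|\le C(n+1)^2e.$$
It remains to note that $P_\theta^n\bar f=(1-\rho)^n(R^nf-\pi(f))$. ■

Put $\Delta_t=\Delta(\theta_{t-1},\theta_t)$ and
$$e_t=\Delta_t+\mathbb 1\{\iota_{\theta_t}(X_t)\ne I_t\}.$$
Unlike (1), this quantity registers a change of label only at the current state. Telescoping gives
$$\mathbb E\bar f(X_t)=P_0^t\bar f(X_0)+\sum_{s=1}^t\mathbb E\big[(P_s^{t-s}-P_{s-1}^{t-s})\bar f(X_s)\big],$$
so by Lemma 1,
$$\|\mathcal L(X_t)-\pi\|_{TV}\le C(1-\rho)^t+C\sum_{s=1}^t(t-s+1)^2(1-\rho)^{t-s}\,\mathbb Ee_s.\tag{3}$$

For uniformly bounded functions $f_s$ determined by $\mathcal F_s$, the sums $g_s=\sum_{n\ge0}P_s^n\bar f_s$ are uniformly bounded and satisfy $g_s-P_sg_s=\bar f_s$. Thus
$$\begin{aligned}\bar f_{s-1}(X_s)={}&\big[g_{s-1}(X_s)-P_{s-1}g_{s-1}(X_{s-1})\big]+\big[P_{s-1}g_{s-1}(X_{s-1})-P_sg_s(X_s)\big]\\&+(P_sg_s-P_{s-1}g_{s-1})(X_s).\end{aligned}\tag{4}$$
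The first term is a bounded martingale difference and the second telescopes. When $f_s=f$ is fixed, the third is $O(e_s)$ by Lemma 1.

### 3.3. Step sizes and mixture weights

Let $n_t^*=n_{I_t}(t-1)$. At most $KN$ times satisfy $n_t^*<N$, so $n_t^*\to\infty$ on every path. Means and covariances change by at most $C/n_t^*$ at step $t$.

If step $t$ uses the pair $(i,j)$, then $d_{ij}$ changes by at most $D^2/N_{ij}(t)$. Since $\sum_ld_{il}(t)\ge d_{ij}(t)$, the weights change by at most $2D^2/U_{ij}(t)$. Given the past and the chosen component, the squared jump lies in $[0,D^2]$ and has mean at least
$$2v:=\rho\operatorname{tr}\operatorname{Cov}(\pi)>0.\tag{5}$$
By the martingale strong law, $U_{ij}\to\infty$ almost surely for every pair used infinitely often. Hence the largest change $w_t$ in $\Sigma_0$ and in the weights at step $t$ tends to $0$ almost surely.

## 4. SELF-SEPARATION OF THE REGIONAL MEANS

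In this section $\delta=0$. The definitions of the label and the margin give
$$\iota(x)=i\quad\Longrightarrow\quad u_{ij}^T(x-m_j)\ge\kappa|a_{ij}|+\mu_i(x;\theta)\ge\kappa|a_{ij}|\quad\text{for all }j\ne i.\tag{6}$$
We measure the resistance of region $i$ to a new observation by
$$b_i=n_i\min_{j\ne i}|a_{ij}|\le Dn_i.$$

**Lemma 2.** *Add a point $x\in\mathcal S$ with label $i$ to region $i$, and denote updated values by primes.*

*(a) For $j\ne i$, $n_i'|a_{ij}'|\ge n_i|a_{ij}|+u_{ij}^T(x-m_j)$. Consequently no product $n_jn_l|a_{jl}|$ decreases, the means remain distinct, and*
$$b_i'\ge b_i+\mu_i(x;\theta),\qquad b_j'\ge\frac{n_i}{n_i+1}\,b_j\quad(j\ne i).$$

*(b) The regional covariances and the functions $h_{jl},h^\circ_{jl}$ on $\mathcal S$ change by at most $C/b_i$.*

*(c) There is a constant $C_0$ such that $\mu_i(x;\theta')\ge\mu_i(x;\theta)-C_0/n_i$.*

*Proof.* Fix $j\ne i$, omit the subscripts $ij$, and put $z=x-m_j$. The update of the mean reads
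$$(n_i+1)a'=n_ia+z.$$
Taking the scalar product with $u$ and using (6) proves (a).

Next, $|a'-a|\le D/n_i$ and $|u'-u|\le2D/(n_i|a|)$, while $\Sigma_i$ changes by at most $C/n_i$. The Lipschitz property of $k$ then gives
$$\big|k'|a'|-k|a|\big|\le|a'-a|+C|a|\big(|u'-u|+1/n_i\big)\le C/n_i.$$
This proves (b).

The function $s\mapsto|n_ia+sz|$ is convex, and by (6) it does not vanish on $[0,1]$. Its derivatives at $0$ and $1$ are $u^Tz$ and $u'^Tz$, so $u'^Tz\ge u^Tz$. Thus $h_{ij}(x)$ and $h_{ij}^\circ(x)$ decrease by at most $C/n_i$. The margin $\mu_i$ is nondecreasing and 1-Lipschitz in these values, and its other arguments are unchanged. ■

*Remark 1. The bound in (c) involves $n_i$ rather than $b_i$. However sharply a hyperplane rotates, it rotates away from the point that caused the update.*

Put $b_t^*=b_{I_t}(t-1)$ and $\mu_t^*=\min\{\mu_{I_t}(X_t;\theta_{t-1}),\mu_{I_t}(X_t;\theta_t)\}$. Then
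$$e_t\le C\min(1,1/b_t^*)+w_t+\mathbb 1\{\mu_t^*\le0\}.\tag{7}$$

**Lemma 3.** *Let $\eta\ge0$, $N>0$ and $1\le L\le t$. There is an event $G_t\in\mathcal F_t$ with*
$$\mathbb P(G_t\mid\mathcal F_{t-L})\le C(\eta+1/N)+(1-\rho)^L,$$
*outside which either $\mu_t^*>\eta$, or $n_s^*<N$ for some $s\in(t-L,t]$.*

*Proof.* For $0\le\ell<L$, consider the event that step $t-\ell$ accepts a point within $\eta+C_0(\ell+1)/N$ of a hyperplane of $\theta_{t-\ell-1}$, and that the next $\ell$ candidates are rejected. Its conditional probability is at most $C(\eta+(\ell+1)/N)(1-\rho)^\ell$. Let $G_t$ be the union of these events and of the event that the last $L$ candidates are all rejected.

Outside $G_t$, the last accepted point arrives at some step $t-\ell$ with margin larger than $\eta+C_0(\ell+1)/N$. If $n^*_{t-\ell}\ge N$, Lemma 2(c) shows inductively that it keeps its label, and a margin larger than $\eta$, through all $\ell+1$ updates. ■

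Since $n_t^*\to\infty$, letting $t\to\infty$ and then $N,L\to\infty$ yields, for every $\eta\ge0$,
$$\limsup_t\mathbb P(\mu_t^*\le\eta)\le C\eta,\qquad\limsup_t\frac{\#\{s\le t:\mu_s^*\le\eta\}}t\le C\eta\quad\text{a.s.}\tag{8}$$
For the second bound, apply the martingale strong law to $\mathbb 1_{G_t}-\mathbb P(G_t\mid\mathcal F_{t-L})$ along each residue class modulo $L$.

## 5. ERGODICITY

Lemma 2 will show that large rotations are rare on average. Ergodicity also requires that they be unlikely at each given large time. We obtain this from the randomness that rejections introduce into the clock.

**Lemma 4.** *Let $Z$ be a time-homogeneous Markov chain that stays put with probability at least $\rho$ at each point of a set $H$. For measurable $0\le F\le1$ and integers $L\ge2$, $r\ge1$,*
$$|\mathbb EF(Z_L)-\mathbb EF(Z_{L-1})|\le Cr^{-1/2}+\mathbb P\big(\#\{s\le L-2:Z_s\in H\}<4r\big),$$
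*where $C$ depends only on $\rho$.*

*Proof.* At each visit to $H$, take an *idle* step with probability $\rho$, and otherwise use the residual kernel. The chain is then obtained from its sequence of non-idle steps by inserting independent geometric numbers of idle steps in $H$.

The sum of the first $r$ of these numbers is negative binomial. Its law is unimodal with largest atom at most $Cr^{-1/2}$, so it is within $Cr^{-1/2}$ of its unit shift in total variation. We can therefore build two copies $Z,Z'$ that share the non-idle steps and all later geometric numbers, and for which this sum is larger by one in $Z'$, except with probability $Cr^{-1/2}$.

When this coupling succeeds, $Z'_L=Z_{L-1}$ provided that $Z$ has completed $r$ non-idle steps from $H$ by time $L-1$. By Chebyshev's inequality, $4r$ visits to $H$ produce fewer than $r$ such steps with probability at most $1/r$. ■

**Theorem 1.** *Let $\pi$ be a bounded density with compact support, let $K\ge2$ and let $\delta\ge0$. The sampler of Section 3.1 satisfies $\|\mathcal L(X_t)-\pi\|_{TV}\to0$. Moreover, $t^{-1}\sum_{s=1}^tf(X_s)\to\pi(f)$ almost surely for every bounded measurable $f$.*

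*Proof.* By (3) and (4), it suffices to show that
$$\mathbb Ee_t\to0\qquad\text{and}\qquad\frac1t\sum_{s\le t}e_s\to0\quad\text{a.s.}\tag{9}$$
Steps 1–4 treat $\delta=0$, and Step 5 treats $\delta>0$.

*Step 1: time averages.* Define
$$\Psi_t=\sum_{i<j}\log\big(n_i(t)n_j(t)|a_{ij}(t)|\big)\le C\log(t+2).$$
Fix $b,\eta>0$. By Lemma 2(a), $\Psi_t$ is nondecreasing, and it increases by at least $\log(1+\eta/b)$ whenever $b_t^*\le b$ and $\mu_t^*>\eta$. Such times have density zero. By (8), the times with $b_t^*\le b$ have upper density at most $C\eta$ for every $\eta>0$, hence density zero. The second part of (9) now follows from (7) and (8).

*Step 2: a bounded potential.* Let $\zeta(b)=b/(1+b)$ and $F(\theta)=K^{-1}\sum_i\zeta(b_i)$. The function $\zeta$ is increasing and concave, and $|\zeta(\lambda b)-\zeta(b)|\le|\lambda-1|$. Lemma 2(a) gives
$$K\big(F(\theta_t)-F(\theta_{t-1})\big)\ge\big(\zeta(b+\eta)-\zeta(b)\big)\mathbb 1\{b_t^*\le b,\ \mu_t^*>\eta\}-K/n_t^*.$$
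We shall prove that
$$\mathbb EF(\theta_t)-\mathbb EF(\theta_{t-1})\to0.\tag{10}$$
It then follows that $\mathbb P(b_t^*\le b,\mu_t^*>\eta)\to0$. By (8), $b_t^*\to\infty$ in probability, and (7) gives the first part of (9).

*Step 3: an auxiliary chain.* Fix an integer $L\ge2$ and $B>0$. Put $t_0=t-L$ and $\mathcal A=\{i:b_i(t_0)\le B\}$. Start $(\tilde X_s,\tilde\theta_s)$ from $(X_{t_0},\theta_{t_0})$ and let it follow the algorithm, except that $\Sigma_0$, the weights, and the statistics of regions outside $\mathcal A$ are never updated. Given $\mathcal F_{t_0}$, this is a time-homogeneous Markov chain. On the set $H$ where the label of $\tilde X$ is outside $\mathcal A$, a rejection leaves its whole state unchanged.

Couple $X$ and $\tilde X$ maximally at each step, and suppose that their states and assigned regions agree up to time $s\le t$. Regions in $\mathcal A$ then have the same statistics in both processes. For $i\notin\mathcal A$ we have $n_i(t_0)>B/D$ and
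$$|m_i(s)-\tilde m_i(s)|\le\frac{LD}{n_i(t_0)}\le\frac{LD}B|a_{ij}(t_0)|\qquad(j\ne i).$$
Since $n_in_j|a_{ij}|$ is nondecreasing, $|a_{ij}(t_0)|\le(L+1)^2|a_{ij}(s)|$. All the vectors $a_{ij}$ and counts $n_i$ thus agree up to a relative error $C_L/B$, where $C_L$ does not depend on $B$ or $t$. Regional means and covariances agree up to $C_L/B$. Enlarging $C_L$, we obtain
$$|F(\theta_s)-F(\tilde\theta_s)|\le\frac{C_L}B,\qquad\Delta(\theta_s,\tilde\theta_s)\le\frac{C_L}B+w_{t_0+1}+\dots+w_s.$$

Let $\eta=2C_L/B$. With probability tending to one, the last bound is at most $\eta$ throughout the window. If so, and if $s=t_0$ or $\mu_s^*>\eta$, then $X_s$ has the same label under $\theta_s$ and $\tilde\theta_s$. By Lemma 1, the next states then differ with probability at most $C\eta$. If they agree and $\mu^*_{s+1}>\eta$, they are assigned to the same region. By (8), the coupling fails by time $t$ with probability at most $CL\eta+o(1)$.

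When the coupling holds and $I_s\notin\mathcal A$, we have $\tilde\theta_s=\tilde\theta_{s-1}$, so the auxiliary chain is in $H$ at time $s$. Lemma 4 gives, after a further enlargement of $C_L$,
$$|\mathbb EF(\theta_t)-\mathbb EF(\theta_{t-1})|\le\frac C{\sqrt r}+\frac{C_L}B+\mathbb P\big(\#\{s\in(t-L,t-2]:I_s\notin\mathcal A\}<4r\big)+o(1).\tag{11}$$

*Step 4: choice of the window.* Fix $\gamma\in(0,1)$, and put $r=\lceil\gamma^{-2}\rceil$ and $p=\lceil K/\gamma\rceil$. Starting from $L_1=B_1=1$, choose successively, for $l\le p$, integers
$$L_{l+1}\ge2(L_l+2KB_l/\gamma+4r+2),\qquad B_{l+1}\ge\max(2B_l,\ C_{L_{l+1}}/\gamma).$$
Let $\mathcal A_l=\{i:b_i(t-L_l)\le B_l\}$. Let $E_t$ be the event that the product of $n_s^*/(n_s^*+1)$ over $s\in(t-L_{p+1},t]$ is at least $1/2$. Then $\mathbb P(E_t)\to1$. On $E_t$, Lemma 2(a) gives, for $t-L_{p+1}\le s_1\le s_2\le t$,
$$2b_i(s_2)\ge b_i(s_1)+\gamma\,\#\{s\in(s_1,s_2]:I_s=i,\ \mu_s^*>\gamma\}.\tag{12}$$

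In particular $\mathcal A_l\subseteq\mathcal A_{l+1}$ on $E_t$, and at most $K$ of these inclusions are strict. There is therefore a deterministic $l=l(t)\le p$ with $\mathbb P(E_t,\ \mathcal A_l\ne\mathcal A_{l+1})\le K/p\le\gamma$. Take $L=L_{l+1}$ and $B=B_{l+1}$ in (11), so that $\mathcal A=\mathcal A_{l+1}$.

On $E_t\cap\{\mathcal A=\mathcal A_l\}$, (12) shows that at most $2KB_l/\gamma$ times $s\in(t-L,t-L_l]$ have $I_s\in\mathcal A$ and $\mu_s^*>\gamma$. By (8) and Markov's inequality, fewer than $L/2$ times in $(t-L,t]$ have $\mu_s^*\le\gamma$, except with probability $C\gamma+o(1)$. When both bounds hold, the count in (11) is at least
$$L-2-L_l-2KB_l/\gamma-L/2\ge4r.$$
The right side of (11) is thus at most $C\gamma+o(1)$, uniformly over the finitely many values of $l$. As $\gamma$ is arbitrary, (10) follows.

*Step 5: the safeguarded sampler.* Let $\delta>0$. Except with conditional probability $(1-\rho)^L+CL\eta$ given $\mathcal F_{t-L}$, the point $X_t$ was accepted during the last $L$ steps, with margin larger than $\eta$. Its label then cannot change at time $t$ unless $\Delta_{t-L+1}+\dots+\Delta_t\ge\eta$. Arguing as for (8), with $\eta\to0$ before $L\to\infty$, it is enough to prove (9) with $\Delta_t$ in place of $e_t$.

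Where all means are $\delta$ apart, the hyperplane functions are Lipschitz in the means and covariances, whose increments vanish by Section 3.3. Summing between successive recomputations gives $\sum_{s\le t}\Delta_s=o(t)$ almost surely.

For fixed $L$, let $E_t$ now be the event that the hyperplanes are recomputed at time $t$ but at none of the times $t-L,\dots,t-1$. The same Lipschitz bound gives $\Delta_t\mathbb 1_{E_t^c}\to0$ almost surely. It remains to show that $\limsup_t\mathbb P(E_t)\to0$ as $L\to\infty$.

On $E_t$, with $i=I_t$, some $j\ne i$ satisfies $\big||a_{ij}(t)|-\delta\big|\le D/n_i(t)$. Also, $n_{I_t}(t-L)\ge L^2$ with probability tending to one. Condition on $\mathcal F_{t-L}$, and let $\tilde X$ start from $X_{t-L}$ and use the fixed kernel $P_{t-L}$, accumulating statistics over the fixed regions $\mathcal S_i$ of $\theta_{t-L}$. By Lemma 1, $X$ and $\tilde X$ can be coupled to agree on $E_t$, apart from an event of probability $o(1)$. So we need only bound, for each $i\ne j$ with $n_i(t-L)\ge L^2$, the conditional probability that
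$$\tilde X_t\in\mathcal S_i\quad\text{and}\quad\big||\tilde a_{ij}(t)|-\delta\big|\le D/\tilde n_i(t).\tag{13}$$

Fix $\gamma>0$. If $\pi(\mathcal S_i)<\gamma$, this probability is at most $\gamma+(1-\rho)^L$. Otherwise generate $\tilde X$ through (2). Let $\mathcal T$ be the set of $s\in(t-L,t)$ such that steps $s$ and $s+1$ both draw from $\pi$, and $\tilde X_s\in\mathcal S_i$. Condition further on which steps draw from $\pi$, on $\mathcal T$, and on the states outside $\mathcal T$. The states in $\mathcal T$ are then independent with law $\pi(\cdot\mid\mathcal S_i)$, and
$$\tilde a_{ij}(t)=a+Y/\tilde n_i(t),\qquad Y=\sum_{s\in\mathcal T}(\tilde X_s-X_0),$$
where $a$ and $\tilde n_i(t)$ are known and $|Y|^2\le D^2\tilde n_i(t)$.

For large $L$, (13) forces $|a|\ge\delta/2$. A Taylor expansion of the norm then confines $a^TY/|a|$ to a known interval of length $C$. Its summands have densities bounded by $C/\gamma$. By the Kolmogorov–Rogozin inequality (Rogozin [1961]), a sum of $k$ independent such variables falls in a given interval of length $C$ with probability at most $C_\gamma k^{-1/2}$. Finally, $|\mathcal T|$ dominates a binomial variable with $\lfloor L/2\rfloor$ trials and success probability $\rho^2\gamma$. Letting $L\to\infty$ and then $\gamma\to0$ completes the proof. ■

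## 6. CONVERGENCE RATE AND CENTRAL LIMIT THEOREM

When $\mathcal S$ is convex, the means lie in the support and the repulsion of Section 4 becomes uniform. For bounded $f$, put $g_\theta=\sum_nP_\theta^n\bar f$, and let
$$\sigma^2(\theta)=\pi\big(g_\theta^2-(P_\theta g_\theta)^2\big)$$
be the asymptotic variance of $f$ under the fixed kernel $P_\theta$.

**Theorem 2.** *Let $\pi$ be a bounded density with compact convex support, let $K\ge2$ and let $\delta=0$. The sampler of Section 3.1 has the following properties.*

*(a) There is $\delta_*>0$, not depending on the initial values, such that*
$$\mathbb P\Big(\min_{i\ne j}|a_{ij}(t)|\ge\delta_*\ \text{ and }\ \min_in_i(t)\ge\delta_*t\Big)\ge1-Ce^{-c\sqrt t}.$$

*(b) $\|\mathcal L(X_t)-\pi\|_{TV}\le C/t$ for all $t\ge1$.*

*(c) Let $f$ be bounded with $\operatorname{Var}_\pi(f)>0$. Then $\sigma_t^2=t^{-1}\sum_{s<t}\sigma^2(\theta_s)$ lies between two positive constants, and*
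$$\frac1{\sigma_t\sqrt t}\sum_{s=1}^t\big(f(X_s)-\pi(f)\big)\ \Longrightarrow\ \mathcal N(0,1).$$

*Proof.* Put $T=\sum_{i\ge1}n_i$, so that $T_t=T_0+t$, and $\nu_i=n_i/T$. Define
$$\Phi=\sum_{i<j}\log(\nu_i\nu_j|a_{ij}|)=\Psi-K(K-1)\log T,$$
$$G_\theta(x)=\max_{j\ne i}\frac{u_{ij}^T(x-m_j)}{\nu_i|a_{ij}|},\qquad i=\iota(x).$$
By Lemma 2(a), $\Psi_{t+1}-\Psi_t\ge\log(1+G_{\theta_t}(X_{t+1})/T_t)$.

*Step 1: degenerate configurations repel strongly.* We claim that for each $M$ there are $G_*,\Phi_*>0$ such that $\Phi(\theta)\le-\Phi_*$ implies $\pi(\min(G_\theta,G_*))\ge M$, for all configurations with distinct means in $\mathcal S$.

Otherwise there are configurations $\theta^{(n)}$ with $\Phi\to-\infty$ and $\pi(\min(G_{\theta^{(n)}},n))<M$. Along a subsequence, all $m_i,\nu_i,u_{ij}$ converge, to limits that we mark with a star. There is an index $i$ for which either $\nu_i^*=0$, or $J=\{j:m_j^*=m_i^*\}$ has at least two elements.

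Let $O$ be a ball centred at $m_i^*$, with radius less than $\kappa|m_l^*-m_i^*|/2$ for all $l\notin J$. Convexity gives $m_i^*\in\mathcal S$, so $\pi(O)>0$. By (6), a point with label $l\ne i$ is at least $\kappa|a_{li}|$ away from $m_i$. Thus, for large $n$, all points of $O$ have labels in $J$.

If $J=\{i\}$, then $G\ge\kappa/\nu_i\to\infty$ on $O$. If $|J|\ge2$, then on $O$,
$$G(x)\ge\min_{l,j\in J,\ l\ne j}|u_{lj}^T(x-m_j)|/|a_{lj}|.$$
This tends to infinity outside the finitely many hyperplanes $\{u_{lj}^{*T}(x-m_i^*)=0\}$. In both cases Fatou's lemma gives a contradiction.

*Step 2: proof of (a).* Take $M=6K^2/\rho$ and $\xi_{s+1}=\min(G_{\theta_s}(X_{s+1}),G_*)$. Once $T_s\ge G_*$,
$$\Phi_{s+1}-\Phi_s\ge(\xi_{s+1}/2-K^2)/T_s.$$
By (2), the right side has conditional mean at least $2K^2/T_s$ when $\Phi_s\le-\Phi_*$.

Let $t$ be large and $t_1=\lceil\sqrt t\rceil$. By the maximal Azuma inequality, with probability at least $1-2e^{-c\sqrt t}$, the sum of $(\xi_{s+1}-\mathbb E[\xi_{s+1}\mid\mathcal F_s])/(2T_s)$ over every subinterval of $[t_1,t)$ is at least $-1/2$. We work on this event.

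If $\Phi_s\le-\Phi_*$ throughout $[t_1,t]$, then
$$\Phi_t\ge\Psi_0-K^2\log T_{t_1}+2K^2\log(T_t/T_{t_1})-1/2.$$
The right side tends to infinity, which is a contradiction. So there is a last $s\in[t_1,t]$ with $\Phi_s>-\Phi_*$, and
$$\Phi_t\ge-\Phi_*-K^2/T_s-1/2\ge-\Phi_*-1.$$
Each term of $\Phi$ is at most $\log D$. Every $\nu_i\nu_j|a_{ij}|$ is therefore bounded below by a positive constant depending only on $\pi,K,\kappa,\rho$. This proves (a).

*Step 3: the weights.* Fix a live pair $(i,j)$ and let $N=\lceil t^{1/4}\rceil$. We use three events, each of probability at least $1-C\exp(-ct^{1/4})$.

First, by (5) and Azuma's inequality along the uses of the pair, $d_{ij}(s)\ge v$ whenever $N_{ij}(s)\ge N$. On this event $d_{ij}\ge\min(v,U_{ij}(0)/N)$ at all times. Hence $\lambda_{ij}\ge c/N$ always, and $\lambda_{ij}\ge c$ once $N_{ij}\ge N$.

Second, each of $(t/4,t/2)$ and $(t/2,t)$ contains at least $ct$ times with $\iota_{\theta_s}(X_s)=i$. Indeed, suppose that the bounds in (a) hold at a large time $s-1$. By (6), a point $X_s$ within $\kappa\delta_*/4$ of $m_i(s-1)$ has label $i$ under $\theta_s$. By compactness, balls of this radius centred in $\mathcal S$ have $\pi$-mass bounded below. The claim follows from (a), (2) and Azuma's inequality.

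Third, by Azuma's inequality again, the number of uses of the pair in each of these intervals is within $t^{2/3}$ of its compensator $\sum_s(1-\beta)\lambda_{ij}(s)\mathbb 1\{\iota_{\theta_s}(X_s)=i\}$.

On the intersection, the first interval supplies at least $ct^{3/4}-t^{2/3}\ge N$ uses, and the second then supplies at least $ct$. Thus $N_{ij}(t)\ge ct$ and $d_{ij}(t)\ge v$.

*Step 4: proof of (b).* Let $\Theta_t$ be the vector of running sums $n_i$, $n_im_i$, $n_i(V_i+m_im_i^T)$ and, for live pairs, $N_{ij}$ and $U_{ij}$. Its increments are bounded, so $\vartheta_t=\Theta_t/T_t$ is bounded and has increments $O(1/t)$.

Let $\mathcal K$ be the closure of the set of possible values of $\vartheta_t$, $t\ge0$, for which all $\nu_i$ and $|a_{ij}|$, and all live $N_{ij}/T$ and $d_{ij}$, are at least $c_0$. For small $c_0>0$, Steps 2 and 3 give
$$\mathbb P(\vartheta_t\notin\mathcal K)\le C\exp(-ct^{1/4}).\tag{14}$$
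The covariances, weights and hyperplanes are smooth functions of $\vartheta$ near the compact set $\mathcal K$. We may thus index kernels by $\vartheta$, and $\Delta(\vartheta,\vartheta')\le C|\vartheta-\vartheta'|$ on $\mathcal K$. Hence $\mathbb E\Delta_t\le C/t$.

Lemma 3 with $\eta=0$, $L=\lfloor t/2\rfloor$ and $N=\delta_*t/2$, together with (a), gives $\mathbb P(\mu_t^*\le0)\le C/t$. Therefore
$$\mathbb Ee_t\le C/t,\tag{15}$$
and (b) follows from (3).

*Step 5: averaging.* Call a uniformly bounded family $(f_\vartheta)_{\vartheta\in\mathcal K}$ *regular* if
$$|f_\vartheta(x)-f_{\vartheta'}(x)|\le C\big(|\vartheta-\vartheta'|+\mathbb 1\{\iota_\vartheta(x)\ne\iota_{\vartheta'}(x)\}\big).$$
Products of regular families are regular. By Lemma 1, so are $P_\vartheta f_\vartheta$ and $\sum_nP^n_\vartheta\bar f_\vartheta$, and $\pi(f_\vartheta)$ is Lipschitz. Setting $f_\vartheta=0$ outside $\mathcal K$, we claim that
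$$\sum_{s\ge1}\frac{\bar f_{\vartheta_{s-1}}(X_s)}s\quad\text{and}\quad\sum_{s\ge1}\frac{\bar f_{\vartheta_s}(X_s)}s\quad\text{converge a.s.}\tag{16}$$
For the first series, divide (4) by $s$. The martingale part is bounded in $L^2$, and the telescoping part converges by summation by parts. By (14) and (15), the remaining term has $L^1$ norm $O(s^{-2})$. The terms of the two series also differ by $O(s^{-2})$ in $L^1$, which proves (16).

*Step 6: proof of (c).* In $L^2(\pi)$ we have $\|P_\theta g_\theta\|\le(1-\rho)\|g_\theta\|$ and $\|g_\theta\|\ge\|\bar f\|/2$. Hence $\rho\operatorname{Var}_\pi(f)/4\le\sigma^2(\theta)\le C$.

By (4) and (15), $\sum_{s\le t}\bar f(X_s)$ differs by $O(\log t)$ in $L^1$ from a martingale $M_t$ with bounded increments. Its conditional variances are given by the regular family $P_\vartheta g_\vartheta^2-(P_\vartheta g_\vartheta)^2$, whose $\pi$-mean is $\sigma^2(\vartheta)$. By (14), (16) and Kronecker's lemma,
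$$\langle M\rangle_t/t-\sigma_t^2\to0\quad\text{a.s.}\tag{17}$$

As $\sigma_t$ is not known to converge, we show that it can be predicted from an early part of the run. For $\vartheta_s\in\mathcal K$, write $\mathbb E[\Theta_{s+1}-\Theta_s\mid\mathcal F_s]=\chi_{\vartheta_s}(X_s)$. The coordinates of $\chi_\vartheta(x)$ are of three kinds:

- $P_\vartheta$ applied to a polynomial times $\mathbb 1\{\iota_\vartheta(\cdot)=i\}$;
- $(1-\beta)\lambda_{ij}\mathbb 1\{\iota_\vartheta(x)=i\}$;
- the preceding quantity times $\int\varphi_j(y-x)\alpha(x,y)|y-x|^2\,dy$.

All three are regular, the last by the estimate on accepted moves in the proof of Lemma 1. Thus $\Gamma(\vartheta)=\pi(\chi_\vartheta)-\vartheta$ is Lipschitz on $\mathcal K$. Extend $\Gamma$ and $\sigma^2$ to Lipschitz functions on the whole space, keeping the bounds on $\sigma^2$. Then
$$\vartheta_{s+1}=\vartheta_s+\Gamma(\vartheta_s)/T_{s+1}+\varepsilon_{s+1},$$
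where $\sum_s\varepsilon_s$ converges almost surely by (14), (16) and martingale convergence.

Fix $\gamma\in(0,1/2)$ and put $t_0=\lfloor\gamma t\rfloor$. Let $\hat\vartheta_s$ solve the same recursion without $\varepsilon$, starting from $\vartheta_{t_0}$. Since $\sum_{t_0\le s<t}1/T_{s+1}$ is bounded, Gronwall's inequality gives $\max_{t_0\le s\le t}|\vartheta_s-\hat\vartheta_s|\to0$ almost surely.

The variable $\hat\sigma_t^2=t^{-1}\sum_{t_0\le s<t}\sigma^2(\hat\vartheta_s)$ is $\mathcal F_{t_0}$-measurable and bounded below. So $(M_t-M_{t_0})/(\hat\sigma_t\sqrt t)$ is a sum of martingale differences of size $O(t^{-1/2})$, and by (17) their conditional variances sum to $1+o(1)$ almost surely. Under these two conditions the sum converges in law to $\mathcal N(0,1)$ (Hall and Heyde [1980], Corollary 3.1).

Finally, $\mathbb EM_{t_0}^2\le C\gamma t$ and $\limsup_t|\hat\sigma_t^2-\sigma_t^2|\le C\gamma$ almost surely, with $C$ independent of $\gamma$. Letting $\gamma\to0$ proves (c). ■

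*Remark 2. Under the hypotheses of Theorem 2, Lemma 2 and part (a) give $\inf_t\min_{i\ne j}|a_{ij}(t)|>0$ almost surely. The probability that a safeguard of size $\delta$ is ever triggered therefore tends to $0$ with $\delta$.*

## 7. EXAMPLES

We take OPRA$_0$ with $d=1$, $K=2$, $\delta=0$ and $\pi(x)\propto e^{-\omega x}$ on $[0,1]$, where $\omega\in\{0,1\}$. Let $m_1(0)<m_2(0)$. This order is preserved, and the frontier is $r_t=(m_1(t)+m_2(t))/2$.

We first identify the limit of the partition by the usual $K$-means argument. Let $W=\int\min_i(x-m_i)^2\pi(dx)$ and $c_i=\int_{\{\iota=i\}}(x-m_i)\pi(dx)$. Evaluating the new means on the old partition gives, almost surely for large $t$,
$$W_t\le W_{t-1}-2f_{\vartheta_{t-1}}(X_t)/t+O(t^{-2}),\qquad f_\vartheta(x)=c_{\iota(x)}\,(x-m_{\iota(x)})/\nu_{\iota(x)}.$$
This family is regular, with mean $\sum_ic_i^2/\nu_i$. Since $W\ge0$, (16) gives $\sum_tc_i(t)^2/t<\infty$. The increments of $c_i(t)$ are $O(1/t)$, so $c_i(t)\to0$.

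Let $\psi(l)$ be the mean of the density proportional to $e^{-\omega x}$ on $[0,l]$. Every limit point satisfies $m_1=\psi(r)$ and $m_2=r+\psi(1-r)$, whence $r=\psi(r)+\psi(1-r)$. Since $0<\psi'<1$, this equation has a single root $r_*$, and $r_t\to r_*$. By (16) and Kronecker's lemma, $\nu_i$ and $V_i$ converge to the mass and the conditional variance of $\pi$ on the corresponding side of $r_*$.

### 7.1. Failure of Diminishing Adaptation

Let $\omega=1$ and $U_{12}(0)=U_{21}(0)=0$, as happens when pre-adaptation rejects all candidates of these two types. Region $i$ then always proposes from $q_i=(1-\beta)\varphi_i+\beta\varphi_0$.

Since $\psi(1/2)<1/4$, we have $r_*<1/2$. The conditional variance on an interval of length $l$ is $1-(l/2)^2/\sinh^2(l/2)$, which increases strictly with $l$. So $V_1<V_2$ in the limit, and there are $w\in(0,r_*/2)$ and $c>0$ such that eventually $q_1-q_2\ge c$ on $[-3w,3w]$.

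After the first accepted move, the chain almost surely never coincides with a mean, so $r_t\ne r_{t-1}$. A point $x$ strictly between these frontiers has label 1 under one of $\theta_{t-1},\theta_t$ and label 2 under the other. For large $t$, every $y\in[r_*-2w,r_*-w]$ has label 1 under both and satisfies $\pi(y)>\pi(x)$. The density of a move from $x$ to $y$ is then $q_1(y-x)$ in the first case and at most $q_2(y-x)$ in the second. Hence
$$\liminf_t\ \sup_x\|P_t(x,\cdot)-P_{t-1}(x,\cdot)\|_{TV}\ge cw>0\quad\text{a.s.}$$

By Remark 2, the same holds with positive probability for the safeguarded sampler when $\delta$ is small. The target is continuous and strictly positive on $[0,1]$, so the assertion of (1) in Theorem 1 of Grenon-Godbout and Bédard [2021] does not hold in general. Its conclusion of ergodicity is recovered by our Theorem 1.

### 7.2. Optimality of the rate

Let $\omega=0$, so that $r_*=1/2$, and let $U_{12}(0)=U_{22}(0)=0$. Both regions propose from $q=\beta_0\varphi_0+\beta_1\varphi_1$, where $\beta_0=\beta$ and $\beta_1=1-\beta$. On bounded functions of mean zero, the operator $A=I-P_\theta$ is
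$$Af(x)=\int_0^1q(y-x)\big(f(x)-f(y)\big)\,dy.$$
It is invertible by (2), and it depends smoothly on $(V_0,V_1)$ in operator norm. Here $(V_0,V_1)\to(1/12,1/48)$. Put
$$y_0(x)=(x-\tfrac12)^2-\tfrac1{12},\qquad y_1(x)=2\cdot\mathbb 1\{x<\tfrac12\}\big((x-\tfrac14)^2-\tfrac1{48}\big),$$
and $f=\beta_0y_0+\beta_1y_1$. Then $\pi(f)=0$ and $\pi(f^2)>0$.

The variance recursion is $V'-V=\big(\frac n{n+1}(x-m)^2-V\big)/(n+1)$. With Theorem 2(a)–(b), it shows that $t(V_j(t)-V_j(t-1))-y_j(X_t)\to0$ in $L^1$ for $j=0,1$. The last term of (4) equals $(g_t-g_{t-1})(X_t)$, where $g_t=A_t^{-1}f$. Since $\mathcal L(X_t)\to\pi$,
$$t\,\mathbb E\big[(g_t-g_{t-1})(X_t)\big]\to\Lambda:=-\sum_{j=0,1}\pi\big(y_j\,A^{-1}(\partial_jA)A^{-1}f\big),$$
with $A$ and its derivatives $\partial_j=\partial/\partial V_j$ taken at the limit.

Let $z_\epsilon$ be the value at $0$ of the $\mathcal N(0,s_d\epsilon)$ density. Expanding $q$ on $[-1,1]$ as $\epsilon\to\infty$ gives
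$$A=z_\epsilon\big(I+O(1/\epsilon)\big),\qquad\partial_jA=-\frac{\beta_jz_\epsilon}{2\epsilon}\big(I+O(1/\epsilon)\big).$$
Hence $2\epsilon z_\epsilon\Lambda\to\pi(f^2)$, and $\Lambda>0$ for any sufficiently large fixed $\epsilon$. Summing the expectations in (4) yields $\sum_{s\le t}\mathbb Ef(X_s)\sim\Lambda\log t$. Consequently
$$\limsup_t\ t\,\|\mathcal L(X_t)-\pi\|_{TV}>0.$$

## 8. DISCUSSION

For bounded targets with compact support, OPRA needs no lower bound on the distance between regional means. The rule that assigns observations already pushes close means apart. On convex supports this repulsion is strong enough to give a total variation error of order at most $1/t$, even though successive kernels need not approach each other uniformly.

The proofs use compactness, the regularization $\epsilon I_d$ and, for Mahalanobis hyperplanes with $K\ge3$, the nearest-mean rule for unassigned points. We have not obtained a rate for non-convex supports, where a mean may lie in a gap and its region may stop receiving observations. Nor have we shown that the Mahalanobis partition converges; Theorem 2(c) is stated so as not to require it.
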